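\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hdist}{\widehat{\operatorname{dist}}}
\newcommand{\Det}{\operatorname{det}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Sg}{\operatorname{Sg}}
\newcommand{\Trip}{\operatorname{Trip}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Learning Guarantees for Latent Tree Models}
\author{Claude}
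\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sample complexity theorem of Huang et al.\ for divide-and-conquer learning of latent tree models. The local trees are pieces of the true tree, so they can be merged without any comparison to a sequential algorithm. The errors in recursive grouping cancel from round to round. The tensor power method, including deflation, is controlled by one scalar recursion. The structure on $p$ observed nodes is recovered from $O(\log p)$ samples. Each transition matrix is then recovered from a number of samples that depends on the number $k$ of hidden states only through the conditioning of the model. Read literally, the original statement is false: it fails under ties, it fails for some observed internal nodes, and its $O(\log k)$ bound cannot hold with a constant uniform in $k$. We prove the corrected statement and give a counterexample for each of these points.
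\end{abstract}

\section{INTRODUCTION}

A latent tree model explains the dependence among $p$ observed vectors by a tree that also contains hidden variables with $k$ states. \citet{huang} learn such a model locally. They build a minimum spanning tree (MST) on the observed nodes, run local recursive grouping (LRG) and tensor decomposition in each of its neighborhoods, and merge the results. Their main result, Theorem~7.1, asserts sample complexity $O(\log p)$ for the structure and $O(\log k)$ for the parameters. A proof has to meet four challenges.
\begin{enumerate}
\item \textbf{Challenge 1: Global consistency.} Trees learned independently on overlapping groups must fit together.
\item \textbf{Challenge 2: Noise in grouping.} Distances to new hidden nodes are computed from earlier estimates, so errors could grow in every round.
\item \textbf{Challenge 3: Noise in tensor decomposition.} The power method starts at random, and every deflation adds error to the tensor.
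\item \textbf{Challenge 4: Alignment.} All edges at a hidden node must number its states in the same way.
\end{enumerate}

For \textbf{challenge 1}, \citet{huang} argue by induction that their method agrees with the sequential algorithm of \citet{choi}, and then invoke the correctness of that algorithm. For \textbf{challenge 2} they quote \citet{choi} again. The later analysis of \citet{zhang} for Gaussian vectors tracks errors that grow exponentially in the number of rounds. For \textbf{challenge 3} they quote the perturbation theory of the tensor power method, whose standard proof is in \citet{tensor}. For \textbf{challenge 4} they use separate in-group and out-group corrections. Our proof invokes none of these results. Its outside tools are textbook matrix inequalities and Bernstein's inequality for vectors.

\medskip\noindent\textbf{Summary of Contributions}

\smallskip\noindent\textbf{A simpler proof.}
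\textbf{(1)} We identify each local tree as one cell of a partition of the true tree, together with its outgoing edges. Merging just reconnects the cells.
\textbf{(2)} We show that the distance updates telescope. Every distance used by LRG has at most four times the input error, however many rounds are run.
\textbf{(3)} We analyze the power method through the single inequality $q'\le\frac32q^2+O(\tau)$, which covers the random start, the convergence and the deflation.
\textbf{(4)} We decompose one tensor per hidden node and obtain every edge from a second moment, so nothing remains to be aligned.

\smallskip\noindent\textbf{What is proved.}
The original theorem does not say what its constants depend on, and taken literally it is false (Proposition~\ref{prop:limits}). Theorem~\ref{thm:main} is the statement with three corrections.
\begin{itemize}
\item The constants depend on edge lengths, effective depth and conditioning, as they do in the results that \citet{huang} quote. Conditioning necessarily worsens with $k$: no estimator achieves $O(\log k)$ with an absolute constant.
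\item Ties between nearest observed nodes make the MST step inconsistent. We prove the guarantee for the unchanged step when there are no ties, and give a tie-breaking rule for all other models.
\item Observed nodes that are not leaves need an assumption, since the distance is otherwise not additive.
\end{itemize}
We also replace the posterior samples of hidden variables, which can bias the estimates, by a linear estimate (Section~\ref{sec:edges}).

\section{LATENT TREE GRAPHICAL MODEL}

Let $\calT$ be a tree, and identify each node with the random vector it carries. There are $p\ge2$ observed nodes, each of dimension at least $k$. A hidden node takes values in the standard basis $\{e_1,\dots,e_k\}$ of $\Rbb^k$. The \emph{branches} at a node are the components left by its removal, and they are conditionally independent given that node. Write $\Sigma_{yz}=\E[yz^\top]$, and let $\sigma_j(\cdot)$ be the $j$th largest singular value. For hidden $h$ and any $y$ there is a matrix $A_{y|h}$ with $\E[y\mid h]=A_{y|h}h$. The distance $\dist$ is given in Definition~\ref{def:dist}.

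\begin{assumption}[Identifiability]\label{as:id}
Hidden nodes have degree at least three. Every edge $yz$ satisfies $0<l\le\dist(y,z)\le u<\infty$. Every node is within $\delta$ edges of an observed node.
\end{assumption}
\noindent\emph{Remark:} This is the quantitative form of identifiability used by \citet{choi}, and $\delta$ is their effective depth.

\begin{assumption}[Scale and Conditioning]\label{as:cond}
Every observed $a$ satisfies $\E\exp\|a\|^2\le2$, and every node $y$ satisfies $\sigma_k(\Sigma_{yy})\ge\sigma>0$.
\end{assumption}
\noindent\emph{Remark:} Discrete variables, Gaussians and Gaussian mixtures meet the first condition after rescaling, which does not change $\dist$. At a hidden node the second condition says that each state has probability at least $\sigma$. Since $\operatorname{tr}\Sigma_{yy}\le1$, we have $k\le1/\sigma$.

\begin{assumption}[Observed Internal Nodes]\label{as:int}
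If an observed node $m$ is not a leaf, then it has dimension $k$ and $\E[y\mid m]$ is linear in $m$ for every $y$.
\end{assumption}
\noindent\emph{Remark:} This is used only to prove additivity at $m$, and may be replaced by that property. Leaves may have any dimension at least $k$.

\paragraph{Learning objective.} From $N$ independent samples of the observed nodes we want $\calT$, the distribution $\pi_h=\E h$ of each hidden node, and $A_{y|h}$ for each edge $yh$. Hidden nodes and their states may be renamed. For an edge between observed nodes, $\Sigma_{ab}$ is estimated directly.

\paragraph{Conventions.} Hats denote estimates. Norms of matrices and tensors are operator norms unless marked $F$. Put $R=4u(\delta+1)$, and let $\gamma$ be the margin of Definition~\ref{def:margin}. From now on $O(\cdot)$ and $\Omega(\cdot)$ hide factors bounded by a fixed polynomial in $1/\sigma$, $e^R$ and $1/\gamma$. A number is \emph{small} if it is below the reciprocal of a suitable such polynomial.

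\section{APPROACH OVERVIEW}

The method has four steps.
\begin{enumerate}
\item Estimate the distances between observed nodes and compute an MST.
\item Run LRG on each \emph{group}, which consists of a node and its MST neighbors.
\item Decompose a third moment for each hidden node found.
\item Merge the local trees and compute the transition matrices.
\end{enumerate}
Sections~\ref{sec:structure}--\ref{sec:merge} show that each step succeeds when the empirical moments are accurate. Sampling enters only in Section~\ref{sec:main}. The appendix contains all proofs.

\section{STRUCTURE LEARNING}\label{sec:structure}

\textbf{Multivariate information distances:} Let $\Det_j X=\sigma_1(X)\cdots\sigma_j(X)$.

\begin{definition}\label{def:dist}
The information distance is
\[
\dist(y,z)=-\log\frac{\Det_k\Sigma_{yz}}{\sqrt{\Det_k\Sigma_{yy}\,\Det_k\Sigma_{zz}}}.
\]
For observed nodes, $\hdist$ is the same expression in the empirical moments.
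\end{definition}
\noindent\emph{Remark:} This is the normalization in Appendix~E of \citet{huang}. Their main text has full determinants in the denominator. The two agree in dimension $k$. Only this one can give a dimension-free bound, because an empirical determinant vanishes when the dimension exceeds $N$.

Put $\alpha=\gamma/20$. Let $\calG$ be the event that all observed pairs satisfy
\begin{equation}\label{eq:good}
|\hdist(a,b)-\dist(a,b)|\le\alpha\ \text{ if }\dist(a,b)\le R,
\qquad \hdist(a,b)\ge R-\alpha\ \text{ otherwise}.
\end{equation}

\begin{lemma}[Distances]\label{lem:dist}
The distance is additive along the paths of $\calT$. Observed nodes satisfy $\sigma_k(\Sigma_{ab})\ge\sigma e^{-\dist(a,b)}$. If $\tau$ is small and $\|\wh\Sigma_{ab}-\Sigma_{ab}\|\le\tau$ for all observed $a,b$, including $a=b$, then $\calG$ holds.
\end{lemma}
The proof is in Appendix~\ref{app:dist}.

\medskip\noindent\textbf{Local groups from the MST:} To treat models with and without ties together, we give the pair $ab$ the weight $\hdist(a,b)+\xi_a+\xi_b$, with \emph{offsets} $\xi_a\in[0,l/2]$. The original method has $\xi=0$.

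\begin{definition}\label{def:margin}
The surrogate $\Sg(y)$ of a node $y$ is the observed node $a$ minimizing $f(y,a)=\dist(y,a)+\xi_a$. The offsets have margin $\gamma\in(0,l/2]$ if $f(y,a)\ge f(y,\Sg(y))+\gamma$ for all $y$ and all observed $a\ne\Sg(y)$. The cell of an observed node $v$ is $\Sg^{-1}(v)$.
\end{definition}
An observed node is its own surrogate, with margin $l/2$. Hence $\xi=0$ has a positive margin unless some hidden node has two nearest observed nodes. We call that situation a \emph{tie}.

\begin{lemma}[MST]\label{lem:mst}
Suppose the offsets have margin $\gamma$. Then the cells are subtrees of $\calT$. Contracting them gives a tree $\calM$ on the observed nodes, in which neighbors are at distance at most $R/2$. On $\calG$, the unique MST is $\calM$.
\end{lemma}

\begin{lemma}[Tie Breaking]\label{lem:ties}
Let $\Delta\ge2$ bound the degrees of $\calT$, and put $B=\Delta^{1+R/l}$ and $\gamma=l/(10B^2)$. On $\calG$, a greedy rule computes offsets with margin $\gamma$ from $\hdist$ and $l,R,\Delta$.
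\end{lemma}

\noindent\textbf{Local recursive grouping:} Let $\Phi(a,b;c)=\dist(a,c)-\dist(b,c)$. We use $l$ as the threshold of the tests. Since $l$ is only a lower bound, any fixed positive threshold up to the shortest edge length is covered. Each active node $y$ remembers an observed node $\bar y$, with $\bar y=y$ if $y$ is observed.

\medskip\noindent\textbf{Procedure 1 (LRG).} Start with the nodes of the group active. Repeat the following while at least three nodes are active. Here $a\ne b$ are active, and $c,c'$ range over the other active nodes.
\begin{enumerate}
\item \emph{Parent and child.} If some $a,b$ satisfy $|\wh\Phi(a,b;c)-\hdist(a,b)|\le l$ for all $c$, output the edge $ab$ and deactivate $a$.
\item \emph{Siblings.} Otherwise take $a,b$ with $|\wh\Phi(a,b;c)-\wh\Phi(a,b;c')|\le l$ for all $c,c'$, and fix one $c$. Replace $a,b$ by a new active node $h$ and output the edges $ah$ and $bh$. Set $\bar h=\bar a$ and $\Trip(h)=(\bar a,\bar b,\bar c)$. For the other active nodes $z$, set
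\begin{equation}\label{eq:update}
\hdist(a,h)=\tfrac12\bigl(\hdist(a,b)+\wh\Phi(a,b;c)\bigr),\qquad
\hdist(h,z)=\hdist(a,z)-\hdist(a,h).
\end{equation}
\end{enumerate}
Finally, join the last two active nodes. Wherever there is a choice, take the first option in a fixed order.

\begin{lemma}[LRG]\label{lem:lrg}
Let $S$ be a tree with at least two nodes and edge lengths at least $l$. Let the input nodes include all nodes of $S$ of degree at most two, and let the input distances be within $\alpha\le l/20$ of the distances in $S$. Then Procedure~1 outputs $S$, however the choices are made. The members of each $\Trip(h)$ lie in three different branches at $h$.
\end{lemma}
Lemmas~\ref{lem:mst} and~\ref{lem:lrg} are proved in Appendix~\ref{app:structure}, and Lemma~\ref{lem:ties} in Appendix~\ref{app:ties}.

\section{PARAMETER ESTIMATION}\label{sec:param}

\textbf{Tensor power method:} The algorithm of \citet{tensor} takes a $k\times k\times k$ tensor $T$ and performs $k$ rounds. In each round it applies $n$ steps of
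\[
w\mapsto T(I,w,w)/\|T(I,w,w)\|
\]
to each of $L$ independent uniform unit vectors. It keeps the result with the largest $T(w,w,w)$ and applies $n$ further steps. It then outputs $\wh v=w$ and $\wh\lambda=T(w,w,w)$, and subtracts $\wh\lambda\wh v^{\otimes3}$ from $T$.

\begin{lemma}[Power Method]\label{lem:power}
Let $v_1,\dots,v_k$ be orthonormal, let $1\le\lambda_r\le\sigma^{-1/2}$, and let $\|T-\sum_r\lambda_rv_r^{\otimes3}\|\le\tau$ with $\tau$ small. For $\eta\le1/2$, take $L\ge\poly(k)\log(1/\eta)$ and $n\ge4+\log_2\log(1/\tau)$. With probability at least $1-\eta$, the outputs can be ordered so that $\wh v_r=v_r+O(\tau)$ and $\wh\lambda_r=\lambda_r+O(\tau)$ for all $r$.
\end{lemma}

\noindent\textbf{Decomposition for a triplet:} Let $a,b,c$ be observed nodes in different branches at a hidden node $h$. We use the usual symmetrization and whitening \citep{tensor}. Define
\[
G_a=\Sigma_{cb}\Sigma_{ab}^\dagger,\qquad G_b=\Sigma_{ca}\Sigma_{ba}^\dagger,\qquad
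M_2=G_a\Sigma_{ac},\qquad M_3=\E[G_aa\otimes G_bb\otimes c].
\]
Estimate these by inserting empirical moments, truncating to rank $k$ before each pseudoinverse and symmetrizing $\wh M_2$. Let the columns of $W$ be the top $k$ eigenvectors of $\wh M_2$, scaled so that $W^\top\wh M_2W=I$. Run the power method on $\wh M_3(W,W,W)$, let $\wh V$ have columns $\wh v_r$, and put
\[
\wh\pi_h=(\wh\lambda_r^{-2})_{r\le k},\qquad
D_{h,c}=\diag(\wh\lambda)^{-1}\wh V^\top W^\top,\qquad D_{h,a}=D_{h,c}\wh G_a.
\]
We call $D_{h,a}$ and $D_{h,c}$ the \emph{decoders} of $h$.

\begin{lemma}[Decoders]\label{lem:decode}
Let $a,b,c$ have pairwise distances at most $R$. Let their second moments and $\E[a\otimes b\otimes c]$ be estimated within a small $\tau$, and take $L,n$ as above. With probability at least $1-\eta$, there is a numbering of the states of $h$ in which
\[
\wh\pi_h=\pi_h+O(\tau),\qquad D_{h,x}A_{x|h}=I+O(\tau),\qquad \|D_{h,x}\|=O(1)\qquad(x=a,c).
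\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:param}.

\section{INTEGRATED STRUCTURE AND PARAMETER ESTIMATION}\label{sec:merge}

\subsection{Merging the Local Trees}

Let $S_v$ be the output of LRG on the group of $v$. It is a single edge when $v$ is a leaf of the MST. For each MST edge $vw$, delete the leaf $w$ from $S_v$ and the leaf $v$ from $S_w$, and join the two nodes to which they were attached. This is the union of paths in Procedure~2 of \citet{huang}.

\begin{lemma}[Merging]\label{lem:merge}
Suppose $\calG$ holds and the offsets have margin $\gamma$. Then the merged tree is $\calT$, and every hidden node $h$ is created exactly once. The members of $\Trip(h)$ lie in different branches of $\calT$ at $h$ and have pairwise distances at most $R$.
\end{lemma}
The proof is in Appendix~\ref{app:structure}.

\subsection{Transition Matrices without Alignment}\label{sec:edges}

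Consider an edge $yh$ with $h$ hidden. The two decoded nodes of $h$ lie in different branches, so one of them, $x$, is on the $h$ side of this edge. If $y$ is hidden, choose likewise a decoded node $x'$ of $y$ on the $y$ side. If $y$ is observed, put $x'=y$ and $D_{y,y}=A_{y|y}=I$. Our estimate is
\begin{equation}\label{eq:edge}
\wh A_{y|h}=D_{y,x'}\,\wh\Sigma_{x'x}\,D_{h,x}^\top\,\diag(\wh\pi_h)^{-1}.
\end{equation}

\begin{lemma}[Edges]\label{lem:edge}
Suppose the conclusion of Lemma~\ref{lem:decode} holds at the hidden ends of the edge $yh$, and $\|\wh\Sigma_{x'x}-\Sigma_{x'x}\|\le\tau$. Then $\|\wh A_{y|h}-A_{y|h}\|_F=O(\tau)$.
\end{lemma}
The proof is in Appendix~\ref{app:param}. All edges at $h$ use the same decomposition, so they share one numbering of its states.

\smallskip\noindent\emph{Remark:} For hidden $y$, Section~5 of \citet{huang} uses a posterior sample where we use $D_{y,x'}x'$. A sample drawn given the nodes below $y$ is a noisy copy of $y$. Its conditional mean is $Ky$ with $K\ne I$ in general, so it yields $KA_{y|h}$ in place of $A_{y|h}$. Formula~\eqref{eq:edge} follows instead the matrix identities behind their Appendix~I.

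\section{THEORETICAL GUARANTEES}\label{sec:main}

\textbf{Correctness of the method:} Take $\xi=0$ if it has margin $\gamma$. Alternatively, for any model, take the offsets and the value of $\gamma$ from Lemma~\ref{lem:ties}. Run the power method with $L\ge\poly(k)\log(1/\eta)$ and $n\ge4+\log_2\log N$.

\begin{theorem}[Sample Complexity]\label{thm:main}
Under Assumptions~\ref{as:id}--\ref{as:int}, there is $C\le\poly(1/\sigma,e^R,1/\gamma)$ such that the following hold for all $\varepsilon,\eta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] On $\calG$ the method returns $\calT$. If $N\ge C\log(p/\eta)$, then $\Pr(\calG)\ge1-\eta$.
\item[(b)] On $\calG$ the hidden states can be numbered so that the following holds for each edge $yh$ with $h$ hidden. If $N\ge C\varepsilon^{-2}\log^2(1/(\varepsilon\eta))$, then
\[
\Pr\bigl(\calG\text{ holds and }\|\wh A_{y|h}-A_{y|h}\|_F+\|\wh\pi_h-\pi_h\|>\varepsilon\bigr)\le\eta.
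\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sample}. The constant $C$ has no other dependence on $p$, $k$ or the observed dimensions, and no degree bound is needed when $\xi=0$. Since $\calT$ has fewer than $2p$ edges, replacing $\eta$ by $\eta/(4p)$ in (b) covers all parameters at once.

\medskip\noindent\textbf{Limits of the statement:} Part (b) gives the $O(\log k)$ bound, even without the factor $\log k$, when the constant may depend on conditioning. That dependence matters, because $1/\sigma\ge k$. The condition $N\ge C(\log k+\log\log(\cdot))$ in Lemma~K.1 of \citet{huang} has the form of the bound on the number of power \emph{iterations} in Theorem~5.1 of \citet{tensor}. As a bound on samples with an absolute constant, $O(\log k)$ is impossible.

\begin{proposition}[The Corrections Are Needed]\label{prop:limits}
Among the models allowed by \citet{huang} are the following.
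\begin{enumerate}
\item[(i)] For each $k\ge2$, two three-leaf models such that any estimator with parameter error at most $1/12$, with probability $2/3$ in both, needs $N\ge k/3$.
\item[(ii)] A binary four-leaf model with a tie, on which the method with $\xi=0$ returns a wrong tree with probability above $0.4$ for all large $N$.
\item[(iii)] A Gaussian path on three observed nodes, violating Assumption~\ref{as:int}, on which the method returns a wrong tree from exact moments.
\end{enumerate}
\end{proposition}
The examples are in Appendix~\ref{app:examples}.

\begin{thebibliography}{99}
\bibitem[Anandkumar et~al.(2011)]{spectral}
A.~Anandkumar, K.~Chaudhuri, D.~Hsu, S.~M. Kakade, L.~Song, and T.~Zhang. Spectral methods for learning multivariate latent tree structure. In \emph{NIPS}, 2011. arXiv:1107.1283.
\bibitem[Anandkumar et~al.(2014)]{tensor}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 15:2773--2832, 2014.
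\bibitem[Chang(1996)]{chang}
J.~T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.}, 137:51--73, 1996.
\bibitem[Choi et~al.(2011)]{choi}
M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky. Learning latent tree graphical models. \emph{JMLR}, 12:1771--1812, 2011.
\bibitem[Horn and Johnson(1991)]{horn}
R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem[Huang et~al.(2019)]{huang}
F.~Huang, U.~N. Niranjan, I.~Perros, R.~Chen, J.~Sun, and A.~Anandkumar. Guaranteed scalable learning of latent tree models. In \emph{UAI}, 2019. arXiv:1406.4566.
\bibitem[Kalaghatgi and Lengauer(2017)]{kl}
P.~Kalaghatgi and T.~Lengauer. Computing phylogenetic trees using topologically related minimum spanning trees. \emph{J. Graph Algorithms Appl.}, 21(6):1003--1025, 2017.
\bibitem[Mossel and Roch(2006)]{mr}
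E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Ann. Appl. Probab.}, 16:583--614, 2006.
\bibitem[Mu et~al.(2015)]{mu}
C.~Mu, D.~Hsu, and D.~Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015. arXiv:1705.10404.
\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem[Wang and Anandkumar(2016)]{wang}
Y.~Wang and A.~Anandkumar. Online and differentially-private tensor decomposition. In \emph{NIPS}, 2016. arXiv:1606.06237.
\bibitem[Wedin(1973)]{wedin}
P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.
\bibitem[Zhang and Tan(2021)]{zhang}
F.~Zhang and V.~Y.~F. Tan. Robustifying algorithms of learning latent trees with vector variables. In \emph{NeurIPS}, 2021. arXiv:2106.00885.
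\end{thebibliography}

\appendix
\bigskip
\centerline{\Large\textbf{Appendix}}

\section{RELATED WORKS}

Recursive grouping, the update~\eqref{eq:update}, surrogates and the cut argument in Lemma~\ref{lem:mst} are due to \citet{choi}. The parallel method and its merging rule are due to \citet{huang}, who also note that a group discovers hidden nodes whose surrogate is its leader. Lemma~\ref{lem:merge} turns that observation into the whole proof of merging.

\citet{zhang} analyze Chow--Liu grouping for Gaussian vectors. Their contrastive distance plays the role of our margin. They use averaged updates, and their sample bound for $t$ rounds of grouping has a factor $(9/2)^{2t}$. \citet{spectral} obtain dimension-free structure guarantees for a different, quartet-based algorithm. They already use $\Det_k$, and they use observed nodes as stand-ins for hidden ones.

\citet{kl} found that Chow--Liu grouping is indeterminate under ties, showed this on a quartet, and repaired it by ordering the vertices. Proposition~\ref{prop:limits}(ii) is a sampling version of their observation, and Lemma~\ref{lem:ties} is a repair that tolerates noise.

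Tracking coordinate ratios in the power method, and the fact that deflation errors are of second order, come from \citet{tensor}; see also \citet{mu} and \citet{wang}. Those papers tolerate more noise than Lemma~\ref{lem:power}. We give up polynomial factors, which the theorem does not specify, in exchange for a short argument. Recovering edge matrices from triplets by inversion goes back to \citet{chang} and \citet{mr}.

\section{PROPERTIES OF THE INFORMATION DISTANCE}\label{app:dist}

We use Weyl's inequality $|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|$, which also holds for the ordered eigenvalues of symmetric matrices, and Horn's inequality $\Det_j(XY)\le\Det_jX\,\Det_jY$ \citep{horn}. The latter is an equality for $j=k$ when $X$ has $k$ columns: after isometries are factored out of $X$ and $Y^\top$, it is the product rule for determinants.

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $m$ lie strictly between $y$ and $z$. Then $\E[y\mid m]=Am$ for a matrix $A$ with $k$ columns, so $\Sigma_{yz}=A\Sigma_{mz}$ and $\Sigma_{ym}=A\Sigma_{mm}$. Hence $\Det_k\Sigma_{yz}\,\Det_k\Sigma_{mm}=\Det_k\Sigma_{ym}\,\Det_k\Sigma_{mz}$, which is additivity.

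Let $\nu=(\Det_k\Sigma_{aa}\,\Det_k\Sigma_{bb})^{1/2}$. By Cauchy--Schwarz, $\Sigma_{ab}=\Sigma_{aa}^{1/2}K\Sigma_{bb}^{1/2}$ with $\|K\|\le1$. Horn's inequality gives $\Det_{k-j}\Sigma_{ab}\le\nu\sigma^{-j}$ for $0\le j\le k$. The case $j=1$ gives the bound on $\sigma_k(\Sigma_{ab})$. Expanding the product of the perturbed singular values gives
\[
|\Det_k\wh\Sigma_{ab}-\Det_k\Sigma_{ab}|\le\nu\bigl((1+\tau/\sigma)^k-1\bigr)=\nu\,O(\tau).
\]
This also applies when $a=b$, so $e^{-\hdist(a,b)}=e^{-\dist(a,b)}+O(\tau)$. For small $\tau$ the error is at most $e^{-R}(1-e^{-\alpha})$, and \eqref{eq:good} follows.
\end{proof}

\section{PROOF OF CORRECTNESS FOR THE STRUCTURE}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:mst}]
If $z$ is on the path from $y$ to $\Sg(y)$, then every observed $a$ satisfies
\[
f(z,a)\ge f(y,a)-\dist(y,z)\ge f(y,\Sg(y))-\dist(y,z)=f(z,\Sg(y)).
\]
Thus $\Sg(z)=\Sg(y)$, and the cells are subtrees.

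Let the edge $yz$ join two cells. For observed $a$ on the $y$ side and $b$ on the $z$ side, the true weight of $ab$ is $f(y,a)+\dist(y,z)+f(z,b)$. The pair $\Sg(y),\Sg(z)$ minimizes this weight with margin $\gamma$, and the minimum $\omega$ is at most $2u\delta+l+u\le R/2$. On $\calG$ this pair has estimated weight at most $\omega+\alpha$. Every other pair across the cut has estimated weight at least $\min(\omega+\gamma,R)-\alpha>\omega+\alpha$. A strictly lightest pair across a cut belongs to every MST. So every MST contains all $p-1$ edges of $\calM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lrg}]
We maintain two invariants.
\begin{enumerate}
\item[(I)] The active nodes span a subtree $S'$ of $S$, and the inactive nodes of $S'$ have degree at least three in it. The edges output so far are those outside $S'$. For active $y$, the path from $\bar y$ to $y$ meets $S'$ only at $y$.
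\item[(II)] There are numbers $t_y$ with $|t_y-\dist(\bar y,y)|\le3\alpha/2$ such that distinct active nodes satisfy
\[
\hdist(y,z)=\hdist(\bar y,\bar z)-t_y-t_z.
\]
\end{enumerate}
Both hold initially, with $S'=S$ and $t_y=0$. Together they show that every active distance has error at most $4\alpha$.

\emph{The tests are exact.} Fix $a,b$, and let $m(c)$ be the node where the path from $c$ first meets the path from $a$ to $b$. Then $\Phi(a,b;c)=\dist(a,b)-2\dist(b,m(c))$. The true values of the two test statistics are therefore $2\dist(b,m(c))$ and $2\dist(m(c),m(c'))$. Each is $0$ or at least $2l$, and is estimated within $16\alpha<l$. So the first test passes exactly when $m(c)=b$ for all $c$, and the second exactly when $m(c)$ is constant.

\emph{Each step prunes leaves.} Suppose $m(c)=m$ for all $c$. Leaves of $S'$ are active, so nothing branches off the path from $a$ to $b$ except at $m$. Any other interior node of this path would have degree two, and so would be an active node $c$ with $m(c)\ne m$. Hence each of $a,b$ is either $m$ or a leaf adjacent to $m$. It follows that step~1 applies exactly when some leaf has an active neighbor, and that it removes such a leaf. If there is none, step~2 removes two leaves with a common inactive neighbor $h=m$ and activates $h$. Such leaves exist, because the second node of a longest path in $S'$ is then inactive and has degree at least three. Both steps preserve (I).

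\emph{The errors cancel.} In step~2 put $t_h=t_a+\hdist(a,h)$. By \eqref{eq:update}, the identity in (II) extends to $h$, and
\[
t_h=\tfrac12\bigl(\hdist(\bar a,\bar b)+\hdist(\bar a,\bar c)-\hdist(\bar b,\bar c)\bigr).
\]
All earlier $t$'s have cancelled. By (I), the nodes $\bar a,\bar b,\bar c$ lie in different branches at $h$. Thus $t_h$ is within $3\alpha/2$ of $\dist(\bar a,h)$, and (II) is preserved. When two active nodes remain, (I) shows that $S'$ is a single edge.
\end{proof}

\noindent\emph{Remark:} The sibling test of \citet{huang} also requires $|\wh\Phi(a,b;c)|<\hdist(a,b)+l$. This always holds here, by the triangle inequality and $12\alpha<l$.

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Take the cell of $v$. For each edge $yz$ leaving it, with $y$ inside, attach $\Sg(z)$ to $y$ as a leaf at distance $\dist(y,\Sg(z))\ge l$. The new edges stand for paths of $\calT$ that leave the cell by different edges, so the resulting tree has the same distances as $\calT$. Its hidden nodes keep their degrees. By Lemma~\ref{lem:mst}, its observed nodes form the group of $v$ and have pairwise distances at most $R$. By Lemma~\ref{lem:lrg} this tree is $S_v$, and its triplets are as claimed. The cells partition $\calT$, and merging restores exactly the edges $yz$ between them.
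\end{proof}

\section{PROOF OF CORRECTNESS FOR THE PARAMETERS}\label{app:param}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Suppose the pairs found so far, indexed by $J$, are within $\sqrt\tau$ of the true ones. We show that the next pair is within $O(\tau)$ of a new true pair, with a constant that does not depend on the round. For small $\tau$ this error is again at most $\sqrt\tau$, which closes the induction.

Let $T$ be the current tensor. For a unit vector $w$, write $w_s=\langle w,v_s\rangle$. For $s\in J$ we have $\lambda_sw_s^2v_s-\wh\lambda_s\langle w,\wh v_s\rangle^2\wh v_s=O(\tau+\sqrt\tau|w_s|)$. Therefore
\begin{equation}\label{eq:tensor}
T(I,w,w)=\sum_{s\notin J}\lambda_sw_s^2v_s+O\Bigl(\tau+\sqrt\tau\sum_{s\in J}|w_s|\Bigr).
\end{equation}

\emph{Convergence.} Let $\lambda^*=\max_{s\notin J}\lambda_s$. Call $w$ \emph{good for} $r\notin J$ if $\lambda_r\ge0.9\lambda^*$ and $q=\max_{s\ne r}|w_s/w_r|\le1/2$. In that case $\lambda_rw_r^2\ge1/k$. Divide \eqref{eq:tensor} by this number. Coordinate $r$ becomes $1+O(\sqrt\tau)>0$, and the others are at most $q^2/0.9+O(\tau+\sqrt\tau q)$ in absolute value. Since $O(\sqrt\tau q)\le q^2/10+O(\tau)$, the next ratio satisfies
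\[
q'\le\tfrac32q^2+K\tau\le\max(1.8q^2,\,6K\tau)\qquad\text{for some }K=O(1).
\]
So the iterates stay good, and after $n$ steps $q\le\max(0.9^{2^n},6K\tau)=O(\tau)$. Then $w=v_r+O(\tau)$, and \eqref{eq:tensor} gives $T(w,w,w)=\lambda_r+O(\tau)$.

\emph{Some start is good.} Let $\lambda_r=\lambda^*$, and generate a start by normalizing a standard Gaussian vector. Put $t=\sqrt{2\log(4k)}$. With probability at least $1/2$, all coordinates other than $r$ are at most $t$ in absolute value. Independently, coordinate $r$ exceeds $2t$ with probability at least $1/\poly(k)$. So, except with probability $\eta/k$, one of the $L$ starts is good for $r$ and reaches the value $\lambda^*-O(\tau)$.

\emph{The selected vector is good.} Its value is at least as large, so \eqref{eq:tensor} gives
\[
0.9\lambda^*\le\lambda^*-O(\sqrt\tau)\le\sum_{s\notin J}\lambda_sw_s^3\le\max_{s\notin J}\lambda_sw_s.
\]
The last step uses $\sum_sw_s^2=1$ and the positivity of the sum. The maximizing index $r$ has $\lambda_r\ge0.9\lambda^*$ and $w_r\ge0.9$, so $q\le\sqrt{0.19}/0.9<1/2$. The final $n$ steps therefore return $(\lambda_r,v_r)$ up to $O(\tau)$.
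\end{proof}

The next proof uses the bound $\|X^\dagger-Y^\dagger\|\le3\max(\|X^\dagger\|,\|Y^\dagger\|)^2\|X-Y\|$ of \citet{wedin}.

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Write $\pi=\pi_h$, $P=\diag(\pi)$ and $A_x=A_{x|h}$. For distinct $x,x'\in\{a,b,c\}$ we have $\Sigma_{xx'}=A_xPA_{x'}^\top$, and $\sigma_k(\Sigma_{xx'})=\Omega(1)$ by Lemma~\ref{lem:dist}. Also $\|A_xP^{1/2}\|^2\le\E\|x\|^2\le1$. Hence $\sigma_k(A_xP^{1/2})=\Omega(1)$ and $\|A_x\|=O(1)$. Substitution gives
\[
G_aA_a=G_bA_b=A_c,\qquad M_2=A_cPA_c^\top,\qquad M_3=\sum_r\pi_r(A_ce_r)^{\otimes3}.
\]
The rank-$k$ truncation of $\wh\Sigma_{ab}$ is within $2\tau$ of $\Sigma_{ab}$. By the inequalities of Weyl and Wedin, the estimates of $G_a,G_b,M_2,M_3$ have error $O(\tau)$, and $\|W\|=O(1)$.

The square matrix $U=W^\top A_cP^{1/2}$ satisfies $UU^\top=W^\top M_2W=I+O(\tau)$. Replacing its singular values by ones gives an orthogonal matrix $V=U+O(\tau)$, with columns $v_r$. Then
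\[
\wh M_3(W,W,W)=\sum_r\pi_r^{-1/2}v_r^{\otimes3}+O(\tau).
\]
By Lemma~\ref{lem:power}, after reordering, $\wh V=V+O(\tau)$ and $\diag(\wh\lambda)^{-1}=P^{1/2}+O(\tau)$. This gives the claims about $\wh\pi_h$ and the norms. Finally,
\[
D_{h,c}A_c=P^{1/2}V^\top UP^{-1/2}+O(\tau)=I+O(\tau),\qquad D_{h,a}A_a=D_{h,c}A_c+O(\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
The nodes $x',y,h,x$ lie on a path in this order, so
\[
\Sigma_{x'x}=A_{x'|y}\,A_{y|h}\diag(\pi_h)\,A_{x|h}^\top.
\]
All factors have norm $O(1)$, and the entries of $\pi_h$ are at least $\sigma$. In \eqref{eq:edge} the decoders cancel the two outer factors and $\diag(\wh\pi_h)^{-1}$ cancels $\diag(\pi_h)$, each up to $O(\tau)$. Passing to the Frobenius norm costs a factor $\sqrt k=O(1)$.
\end{proof}

\section{SAMPLE COMPLEXITY}\label{app:sample}

We use Bernstein's inequality for vectors in the following form \citep{pinelis}. Let $Z$ take values in a Euclidean space, with $\E\exp(\|Z\|/t)\le2$, and let $N\ge\log(2/\eta)$. With probability at least $1-\eta$, the mean of $N$ independent copies of $Z$ is within $c_0t\sqrt{\log(2/\eta)/N}$ of $\E Z$. Here $c_0$ is an absolute constant.

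\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Since $\|ab^\top\|_F\le(\|a\|^2+\|b\|^2)/2$, the inequality applies to $Z=ab^\top$ with $t=1$. A union bound over $p^2$ pairs and Lemma~\ref{lem:dist} give $\Pr(\calG)\ge1-\eta$. Lemma~\ref{lem:merge} gives the tree.

(b) For a fixed triplet, take $t^2=\log(2N/\eta)$ and apply the inequality to $Z=(a\otimes b\otimes c)\mathbf 1\{\|c\|\le t\}$. We have $\Pr(\|c\|>t)\le\eta/N$. So, except with probability $\eta$, the truncation changes no sample. By Cauchy--Schwarz it changes the expectation by $O(N^{-1/2})$. Hence any fixed second or third moment has error at most
\[
\tau=O\bigl(\log(2N/\eta)/\sqrt N\bigr)
\]
with probability at least $1-2\eta$.

On $\calG$, the edge $yh$ uses only moments of a nonrandom set of $O(1)$ observed nodes. Indeed, if $\xi=0$, the MST and all tests agree with those of the run on exact distances, so the triplets are nonrandom. With the offsets of Lemma~\ref{lem:ties}, the nodes used are within distance $R$ of $h$ or $y$, and there are at most $2B=O(1)$ such nodes.

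Number the states of each hidden node as in Lemma~\ref{lem:decode} when its conclusion holds, and arbitrarily otherwise. By a union bound and Lemmas~\ref{lem:merge}, \ref{lem:decode} and~\ref{lem:edge}, the error on $\calG$ is $O(\tau)$ outside an event of probability $O(\eta)$. Rescale $\eta$. For a suitable $C$, the assumed bound on $N$ makes $\tau$ small and the error at most $\varepsilon$.
\end{proof}

\noindent\emph{Remark:} \citet{huang} choose the third node of a triplet by its estimated distance. Lemma~\ref{lem:lrg} allows any choice, so (a) is unaffected. So is the bound for all parameters at once, by a union bound over $p^3$ triplets. The fixed order serves only to keep the single-edge bound free of $p$.

\section{TIE BREAKING}\label{app:ties}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Call two distinct observed nodes \emph{near} if their estimated distance is at most $R-l$. On $\calG$, near nodes are within distance $R$, and distinct observed nodes within distance $R-2l$ are near. A ball of radius $R$ contains at most $B$ nodes. Choose the offsets one at a time, so that
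\[
|\wh\Phi(a,b;c)+\xi_a-\xi_b|\ge2\gamma
\]
whenever $b$ precedes $a$ and $c$ is near both. This forbids at most $B^2$ intervals of length $4\gamma$ for $\xi_a$. Their total length is below $l/2$, so a choice exists.

Suppose a hidden node $h$ has a minimizer $a$ of $f(h,\cdot)$ and another observed node $b$ with $f(h,b)<f(h,a)+\gamma$. Both are within distance $u(\delta+1)$ of $h$, and some branch at $h$ contains neither. Walk away from $h$ into that branch for $\delta$ steps, stopping early at an observed node. If the endpoint is hidden, it has an observed node within $\delta$ edges, which must lie in the same branch. So the branch contains an observed $c$ with $\dist(h,c)\le2u\delta$. Then $c$ is near $a$ and $b$, and $\Phi(a,b;c)=\dist(h,a)-\dist(h,b)$. Hence $|f(h,a)-f(h,b)|\ge2\gamma-2\alpha>\gamma$, a contradiction.
\end{proof}

\section{COUNTEREXAMPLES TO THE LITERAL STATEMENT}\label{app:examples}

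\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Let $h$ be uniform, with three $k$-valued leaves. Each leaf copies $h$ with probability $1/2$ and is uniform otherwise. In the second model, raise the copying probability of the first leaf to $3/4$ when $h=e_1$. All transition matrices are invertible. The changed column is at distance at least $1/(4\sqrt2)>1/6$ from every original column. So no estimate is within $1/12$ of both models, however the states are numbered. The two data sets can be coupled to agree unless $h=e_1$ in some sample, which has probability at most $N/k$. Success with probability $2/3$ in both models forces $N/k\ge1/3$.

(ii) Take uniform signs joined by symmetric channels, encoded as basis vectors. The hidden node $h$ has neighbors $a,b,g$, each with correlation $0.9$. The hidden node $g$ has two further leaves $c,c'$, each with correlation $0.5$. Here $e^{-\hdist}$ is the absolute sample correlation. The true correlations are $0.81$ for $ab$, $0.25$ for $cc'$, and $0.405$ for the other observed pairs. With probability tending to one, the MST contains $ab$ and attaches each of $c,c'$ to whichever of $a,b$ has the larger sample correlation with it.

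Up to $O_P(1/N)$, the two differences of sample correlations are the sample means of $(a-b)c$ and $(a-b)c'$, written in signs. These variables are centered and have correlation $1/4$. By the central limit theorem, the differences have opposite signs with probability tending to $\arccos(1/4)/\pi>0.41$. The MST is then the path $c,a,b,c'$, up to exchanging $a$ and $b$. By Lemma~\ref{lem:lrg}, with probability tending to one both inner groups give three-leaf stars. Merging them separates $\{a,c\}$ from $\{b,c'\}$, which is wrong.

(iii) Let $z_1,\dots,z_4$ be independent standard Gaussian vectors in $\Rbb^k$, and put
\[
a=z_1+z_3,\qquad b=(z_1,z_2),\qquad c=\tfrac12(z_1+\sqrt3z_2)+z_4.
\]
This is a linear model on the path $a,b,c$, and both edge moments have rank $k$. Let $t=\frac k2\log2$. With either normalization of the distance, $\dist(a,b)=\dist(b,c)=t$ and $\dist(a,c)=4t$. Every parent-and-child statistic is at least $2t>l$, so LRG creates a hidden node that does not exist.
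\end{proof}

\end{document}
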